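# A Sharp Computational Threshold for Sampling Weighted k-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning calls for random chordal graphs of bounded treewidth, drawn according to weights on their cliques and separators. For trees, the matrix-tree theorem handles all weights. We study $k$-trees, the edge-maximal chordal graphs of treewidth $k$, for every fixed $k\ge2$. We assume that the weights are positive and that their *spread*, the largest ratio between clique weights times the largest ratio between separator weights, is at most a constant $\lambda$. We prove that there is a sharp threshold $\lambda_k>1$. For $\lambda<\lambda_k$ we give an exact sampler with expected polynomial running time and an FPRAS for the partition function, and the random $k$-tree has maximum degree $O(\log n)$ with high probability. For $\lambda>\lambda_k$, some weights produce a vertex of linear degree, and approximating the partition function within a factor $\exp(n^\delta)$ is NP-hard for some $\delta>0$. The threshold is characterized by a branching process. We have no closed form for it, but we show that $\log\lambda_k=\Theta((k\log k)^{-2})$ and $\lambda_2\le2/\sqrt e$.

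## Introduction

Chordal graphs of bounded treewidth describe graphical models in which exact inference is fast, so there is a steady demand for random ones. Sun and Bezáková (2020) proposed generating them by repeatedly detaching and reattaching a simplicial vertex. They also drew attention to the connection with sampling spanning trees of a given graph (Broder 1989). Since then, Hébert-Johnson, Lokshtanov, and Vigoda (2023) have given a polynomial-time uniform sampler, and Castellví et al. (2023) have found the asymptotic number of these graphs.

Those two results use the symmetry between vertices. In structure learning the symmetry is absent, because the data give each clique and separator its own weight. For treewidth one, the weighted problem is solved by the matrix-tree theorem (Meilă and Jaakkola 2006). For larger treewidth, finding a heaviest structure is NP-hard (Bern 1987; Srebro 2003), which rules out sampling when weights can be arbitrarily far apart. We know of neither an efficient sampler nor a hardness result for general weights within a constant factor of each other.

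We locate the boundary for $k$-trees. Sampling is tractable below the spread at which hubs of linear degree become possible, and intractable above it. This parallels the threshold for the hard-core model (Weitz 2006; Sly 2010). It contrasts with the closest earlier work, by Barvinok and Samorodnitsky (2011), who approximate the partition function of hypergraph perfect matchings within a polynomial factor for *every* constant spread. For $k=2$, a spread of $1.22$ already makes this NP-hard.

Our sampler adds one simplicial vertex at a time, guided by a convex program. Following a convex relaxation through a self-reduction, with error $O(1/m)$ when $m$ vertices remain, is the method of Barvinok and Samorodnitsky. Rejection sampling along a self-reduction is as in Huber (2006). Our additions are a relaxation by a branching process, a stability bound that is uniform in its number of types, and a martingale that keeps the growing graph from dying out. We also use Boltzmann distributions (Duchon et al. 2004) and the splitting of Nummelin (1978). The hardness proof rests on condensation, familiar from random trees (Janson 2012). At criticality each hub in use costs a polynomial factor, and we make these factors count the sets in a set cover.

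Our results concern $k$-trees, not all chordal graphs of treewidth at most $k$. The degree of the polynomial running time depends on $k$ and $\lambda$, and the case $\lambda=\lambda_k$ remains open.

## Brief Preliminaries

Fix $k\ge2$. A *$k$-tree* is built from a $k$-clique by repeatedly adding a vertex whose neighborhood is an existing $k$-clique. A *weighting* $w$ assigns a positive rational to each subset of $[n]$ of size $k$ or $k+1$. For a $k$-tree $G$ on $[n]$, put
$$W(G)=\prod_Cw(C)\prod_Sw(S)^{c(S)-1},\qquad Z=\sum_GW(G),\qquad \pi=W/Z.$$
Here $C$ ranges over the $(k+1)$-cliques, $S$ ranges over the $k$-cliques, and $c(S)$ counts the $C$ containing $S$. This is the usual clique–separator form (Byrne and Dawid 2015), with the separator factors inverted. The number of factors of each kind does not depend on $G$. So we rescale until the weights of $(k+1)$-sets lie in $[1,\alpha]$ and those of $k$-sets lie in $[1,\beta]$. The least possible $\alpha\beta$ is the *spread*.

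We can build $G$ from any of its $k(n-k)+1$ $k$-cliques $R$, called the *root*. The *parent* clique $S_v$ to which $v$ is attached does not depend on the order of construction. With the *score* $s(v,S)=w(S\cup\{v\})w(S)$, we have $\prod_{v\notin R}s(v,S_v)=w(R)W(G)$. Let $Z_R$ be the sum of this product over all $k$-trees in which $R$ is a clique. Then
$$(k(n-k)+1)\,Z=\sum_RZ_R/w(R).\tag{1}$$
We write $k$-cliques as ordered tuples, called *slots*. Attaching $v$ to $S$ creates the slots $S^{1,v},\dots,S^{k,v}$, where $S^{i,v}$ is $S$ with its $i$th entry replaced by $v$.

A *template* is a finite set $A$ of types with symmetric real weights on $A^{k+1}$ and $A^k$, in ranges as above. Its slots are the elements of $A^k$. A weighting is a template with $A=[n]$, where tuples with repeated entries get weight $1$.

Fix *activities* $x_a\ge0$. Consider a $k$-tree with a root of types $S$ and $n_a$ further labeled vertices of each type $a$. Give it *mass* $\prod_vs(v,S_v)\prod_ax_a^{n_a}/n_a!$. By the exponential formula, the total mass over all $(n_a)$ is $e^{t(S)}$, where $t=t_x$ is the least solution in $[0,\infty]$ of
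$$t=\sum_vq_v,\qquad q_v(S)=x_v\,s(v,S)\,e^{B_vt(S)},\qquad B_vf(S)=\sum_{i=1}^kf(S^{i,v}).\tag{2}$$
Terms with $x_v=0$ are omitted. When $t$ is finite, normalizing the mass gives the *Boltzmann law*. This is a branching process in which slot $S$ receives a Poisson number of vertices of type $v$, with mean $q_v(S)$. Its mean matrix is $M=\sum_iM_i$, where $M_if(S)=\sum_vq_v(S)f(S^{i,v})$.

Measures on slots are row vectors, with total mass $|\cdot|$. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\rho$ for spectral radius. We use three standard facts.

- **(F1)** Every nonnegative supersolution of (2) is at least $t_x$. If $t_x$ is finite, then $X=\sum x_v\le1/(ek)$, since $\min t\ge Xe^{k\min t}$.
- **(F2)** If $t_x$ is finite, then $\rho(M)\le1$. Indeed, for $x\ne0$ and $0<\theta<1$, the finite positive function $f=\theta\frac d{d\theta}t_{\theta x}$ satisfies $f=t+Mf$ at $\theta x$. Now let $\theta\to1$.
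- **(F3)** A finite solution with $\rho(M)<1$ equals $t_x$, since by convexity the difference $\Delta$ satisfies $0\le\Delta\le M\Delta$. By the implicit function theorem, $t_x$ then stays finite under small changes of $x$ and $s$.

A template *condenses* if, for some $x$, the function $t_x$ is finite on $(\operatorname{supp}x)^k$ but not on all of $A^k$. **Let $\lambda_k$ be the infimum of the spreads of condensing templates.**

## Results

Let $H_j$ be the $j$th harmonic number.

**Theorem 1.** *Fix $k\ge2$ and $\lambda\ge1$, and consider weightings of spread at most $\lambda$.*

*(a) If $\lambda<\lambda_k$, then $\pi$ can be sampled exactly in expected polynomial time, and $Z$ has an FPRAS. A sample has maximum degree $O(\log n)$ with probability at least $1-1/n$.*

*(b) If $\lambda>\lambda_k$, then for some $\delta>0$ it is NP-hard, under Turing reductions, to approximate $Z$ within a factor $\exp(n^\delta)$. Unless $\mathrm{RP}=\mathrm{NP}$, there is neither an FPRAS nor a sampler with total variation error $\epsilon$ and running time polynomial in the input size and $1/\epsilon$. For infinitely many $n$, some weighting produces a vertex of degree $\Omega(n)$ with probability $1-e^{-\Omega(n)}$.*

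*(c) We have $\exp((4kH_k)^{-2})\le\lambda_k\le\frac k{k-1}e^{-1/k}$, and $\log\lambda_k=\Theta((k\log k)^{-2})$.*

### Templates below the threshold

Until part (a) is proved, all templates have spread at most $\lambda<\lambda_k$. Constants depend on $k$ and $\lambda$ only, and not on the template or on $x$.

**Lemma 1.** *If $t_x$ is finite, then $\|t\|=O(1)$ and $\|\sum_{j\ge0}(M-M_i)^j\|=O(1)$ for each $i$.*

*Proof.* Fix $\lambda<\mu<\mu'<\lambda_k$ and put $\kappa=\mu'/\mu$. Add a type $*$ with activity $0$, and call a tuple *starred* if it contains $*$. Give starred $k$-tuples weight $\beta$ and starred $(k+1)$-tuples weight $\mu/\beta$, so that every score at a starred slot is $\mu$. The new template has spread at most $\mu$, so its solution $t^\mu$ is finite. Define $t^{\mu'}$ likewise. Replacing an entry by $*$ does not decrease these functions, and $t^{\mu'}\ge\kappa t^\mu$ on starred slots.

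We claim that $t^\mu(*,\dots,*)=O(1)$. If $X\le1/(ek\mu')$, the constant $1/k$ is a supersolution, so assume otherwise. Let $a_i(u)$ and $b_i(u)$ be the values of $t^\mu$ and $t^{\mu'}$ at the slot with $u$ in position $i$ and stars elsewhere. Put $Y_i=\sum_vx_ve^{b_i(v)}$. By (2), $b_i(u)\ge Y_i$ for all $u$. Hence $Y_i\ge Xe^{Y_i}$, and so $Y_i=O(1)$.

Write $a_i(u)=\mu\sum_vx_ve^{P_v+N_v}$, where $P_v$ and $N_v$ collect the starred and unstarred slots created by $v$. If $k\ge3$, then $N_v=0$. If $k=2$, then $N_v\le b_{3-i}(v)$. In both cases $\sum x_ve^{N_v}=O(1)$. We also have $b_i(u)\ge\mu\sum x_ve^{\kappa P_v+N_v}$ and $e^P\le O(1)+e^{\kappa P}/k$. Therefore $a_i(u)\le O(1)+b_i(u)/k$. By the AM–GM inequality,
$$t^\mu(*,\dots,*)=\mu\sum_vx_ve^{\sum_ia_i(v)}\le O(1)\sum_iY_i=O(1).$$

Now take the Boltzmann law at an original slot $S$, and let $d$ count the non-root vertices with a neighbor in the root. Comparing masses gives
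$$e^{t(S)}\,\mathbb E(\mu/\lambda)^d\le e^{t^\mu(*,\dots,*)}.$$
So $t(S)$ and $\mathbb Ed$ are $O(1)$. Finally, $\sum_j(M-M_i)^j1(S)$ is the expected number of slots containing the $i$th root vertex, which is at most $1+k\,\mathbb Ed$. □

The matrix $I-M$ can be nearly singular, but only in one direction.

**Lemma 2.** *Let $t_x$ be finite, let $x\ne0$, and put $\nu(S)=\prod_ix_{S_i}$. If $\sigma\sum_jM^j$ is finite for a nonzero measure $\sigma$, then $\rho(M)<1$. Whenever $\rho(M)<1$:*

*(a) every $f$ satisfies $\|f\|=O(\|(I-M)f\|+|\nu(f)|)$;*

*(b) every $f$ equals $(I-M)h+c1$ for some $h$ and $c$ with $\|h\|,|c|=O(\|f\|)$;*

*(c) the entries of $\zeta=(I-M)^{-1}1$ are within a constant factor of each other.*

*Proof.* Associate the product $M_{i_1}\cdots M_{i_j}$ with the word $i_1\cdots i_j$ over $[k]$. Let $Q$ be the sum over words that miss some letter, including the empty word. Let $P$ be the sum over words that contain every letter but have no proper prefix that does. Then $\|Q\|=O(1)$ by Lemma 1, and
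$$\sum_jM^j=\sum_jP^jQ,\qquad I-P=Q(I-M).$$

For some constant $K$,
$$\nu(S')\le P(S,S')\le K\nu(S').$$
The lower bound comes from the word $12\cdots k$. For the upper bound, cut a word of $P$ at the last occurrence of each letter. These $k$ occurrences must insert the entries of $S'$, each with weight $O(x_{S'_i})$. Each remaining segment misses a letter, so summing over it costs a factor at most $\|Q\|$.

The rows of $P$ are thus comparable. If one row of $\sum P^j$ is finite, then all are, which proves the first assertion.

Suppose that $\rho(M)<1$. Then $\rho(P)<1$, so the least entry of $P^j1$ is at most $1$, and $\|P^j\|\le K$. The matrix $P_0=P-1\nu$ satisfies $0\le P_0\le(1-1/K)P$, so $\|(I-P_0)^{-1}\|\le K^2$. With $\Gamma=(I-P_0)^{-1}Q$, we obtain
$$f=\Gamma(I-M)f+\nu(f)\,(I-P_0)^{-1}1.\tag{3}$$
This gives (a). Taking $f=\zeta$ gives $\zeta=\Theta(1+\nu(\zeta))$, which proves (c). For (b), let $c$ be the average of $f$ under the measure $\nu(I-M)^{-1}$, and put $h=(I-M)^{-1}(f-c1)$. Then $\nu(h)=0$, so $h=\Gamma(f-c1)$ by (3). □

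### A convex relaxation

Let $b\in[0,1]^A$ have sum $m\ge1$, and let $\sigma$ be a nonzero measure on slots. They will record the unused vertices and the open slots. Put $D=|\sigma|+km$. For $\xi\in\mathbb R^A$ and a function $t$, write
$$x_u=b_ue^{\xi_u},\qquad p_u=e^{\xi_u}s(u,\cdot)\,e^{B_ut},\qquad q_u=b_up_u.$$
Consider the convex program
$$F(b,\sigma)=\min\Big\{\sigma(t)-\sum_ub_u(\xi_u+1)\ :\ t\ge\sum_uq_u\Big\}.\tag{4}$$
A *saddle* is a triple $(\xi,t,\ell)$ with $\rho(M)<1$ that satisfies
$$t=\sum_uq_u,\qquad \ell=\sigma+\ell M,\qquad \ell(p_u)=1\ \text{ for all }u.\tag{5}$$
Fix a slot $R$. At a saddle, put $\gamma=1/\zeta(R)$ and $r=\gamma\zeta$.

**Lemma 3.** *The saddle exists, is unique, solves (4), and depends smoothly on $(b,\sigma)$. It satisfies $|\ell|=D$, $p_u=\Theta(1/D)$, $r=\Theta(1)$ and $\sigma(r)=\gamma D$. Along a path with $\|\dot b\|_1+\|\dot\sigma\|_1\le\epsilon$,*
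$$\dot F=\dot\sigma(t)-\sum_u\dot b_u\xi_u,\qquad \|\dot t\|+\|\dot\xi\|+\|\dot r\|=O(\epsilon/D).$$

*Proof.* In (4) we may take $t=t_x$, which is bounded by Lemma 1. The variables $\xi_u$ with $b_u>0$ are bounded above by (F1), and the objective tends to infinity if one of them tends to $-\infty$. So the minimum is attained. Slater's condition holds for small $x$, so there are multipliers $\ell\ge0$ satisfying (5). When $b_u=0$, the last equation defines $\xi_u$. Lemma 2 gives $\rho(M)<1$.

Conversely, a saddle satisfies the optimality conditions and has $t=t_x$. It is unique because $\sigma(t_x)$ is strictly convex in the variables with $b_u>0$. Indeed, it is a positive combination of exponentials of linear forms that include each $\xi_u$.

Equation (5) gives $|\ell|=|\sigma|+k\sum b_u=D$. Lemma 1 then gives $p_u=\Theta(1/D)$, and Lemma 2(c) gives $r=\Theta(1)$. Also $\sigma(\zeta)=|\ell|$, so $\sigma(r)=\gamma D$.

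Now consider any solution of the linearization of (5). Put $g_u=\dot\xi_u+B_u\dot t$ and $\psi=\sum\dot b_up_u$, so that $\|\psi\|=O(\epsilon/D)$. The linearized equations give
$$\dot t=\sum q_ug_u+\psi,\quad\text{that is,}\quad(I-M)\dot t=\sum\dot\xi_uq_u+\psi,\tag{6}$$
$$\dot\ell((I-M)f)=\sum\ell(q_ug_uB_uf)+O(\epsilon\|f\|)\quad\text{for all }f,\tag{7}$$
$$\dot\ell(p_u)=-\ell(p_ug_u).\tag{8}$$
They also give $\dot\ell(1)=\dot D=O(\epsilon)$. Let $E=\sum\ell(q_u|g_u|)$.

By (6), $\ell(|\dot t|)\le E+\epsilon$. Since $\ell M\le\ell$,
$$\sum b_u|\dot\xi_u|\le E+\ell(M|\dot t|)\le2E+\epsilon.$$
Hence $\|(I-M)\dot t\|=O((E+\epsilon)/D)$. Moreover $\ell\ge\ell M^k\ge D\nu$, so $|\nu(\dot t)|\le(E+\epsilon)/D$. Lemma 2(a) now gives the first bound below, and Lemma 2(b) with (7) gives the second:
$$\|\dot t\|=O((E+\epsilon)/D),\qquad\|\dot\ell\|_1=O(E+\epsilon).$$

Take $f=\dot t$ in (7), and evaluate the left side using (6) and (8). This yields
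$$\sum\ell(q_ug_u^2)=\dot\ell(\psi)+O(\epsilon\|\dot t\|)=O(\epsilon(E+\epsilon)/D).$$
By Cauchy–Schwarz, $E^2$ is at most $m$ times the left side. Since $m\le D$, it follows that $E=O(\epsilon)$. Thus $\|\dot t\|=O(\epsilon/D)$ and $\|\dot\ell\|_1=O(\epsilon)$. By (8),
$$\dot\xi_u=-\dot\ell(p_u)-\ell(p_uB_u\dot t)=O(\epsilon/D).$$

The case $\epsilon=0$ shows that the Jacobian of (5) is nonsingular. The implicit function theorem therefore gives smoothness, also where some $b_u=0$. Differentiating the Lagrangian gives the formula for $\dot F$.

The bounds so far imply $\|\dot M\|=O(\epsilon/D)$. From $(I-M)r=\gamma1$ we get $(I-M)\dot r=\dot Mr+\dot\gamma1$. Write $\dot Mr=(I-M)h+c1$ as in Lemma 2(b). Then $\dot r-h$ is a multiple of $r$. Since $r(R)=1$, we have $\dot r=h-h(R)r=O(\epsilon/D)$. □

### The sampler

Assume that $n$ is large, since small instances can be enumerated. Fix a root $R$, and put $N=n-k$ and $L=N^2$. Give each slot $L$ *ports*, each of which can hold one vertex. The algorithm keeps a queue of ports, and $\sigma$ places mass $1/L$ on the slot of each port in the queue.

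**Algorithm 1** One run from the root $R$

```
Let U = [n] \ R, and put the L ports of R in the queue.
while U and the queue are both nonempty do
    Compute the saddle of (1_U, σ).
    Remove the first port from the queue, and let S be its slot.
    Pick v in U with probability q_v(S)/L,
        or no vertex with probability 1 − t(S)/L.
    if a vertex v was picked then
        Attach v to S and delete it from U.
        Append the ports of its k new slots to the queue.
Succeed if U is empty.
```

Let $F_R$ be the initial value of $F$.

**Lemma 4.** *A successful run that builds $G$ has probability*
$$L^{-N}e^{-F_R+O(\log n)}\prod_{v\notin R}s(v,S_v).$$
*The algorithm succeeds with probability at least $n^{-O(1)}$. Consequently, $\log Z_R=F_R+O(\log n)$.*

*Proof.* Every step lowers $D$ by exactly $1/L$. Initially $D=kN+1$, and $D\ge k|U|$ throughout. In each step except the last, interpolate linearly between the old and new parameters. Lemma 3 applies with $\epsilon=1/L$ in an idle step and $\epsilon=O(1)$ in an attaching step. Over any run,
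$$\sum\epsilon/D=O(\log n).\tag{9}$$

An idle step changes $F$ by
$$-t(S)/L+O(L^{-2})=\log(1-t(S)/L)+O(L^{-2}),$$
and there are $O(NL)$ steps. Attaching $v$ changes $F$ by
$$\xi_v+B_vt(S)+O(1/D)=\log\frac{q_v(S)}{s(v,S)}+O(1/D).$$
Set $F=0$ after success. The last formula then holds for the final step with error $O(1)$, because before that step $F=\sigma(t)-\xi_v-1$ and $\sigma(t)\le\ell(t)=1$. Summing the changes proves the first assertion.

For the second, let primes denote values after a step, and put $\gamma^+=\sigma'(r)/D'$, using the old $r$. Since $(I-M)r=\gamma1$,
$$\mathbb E\,\sigma'(r)=\sigma(r)-\frac{r(S)-Mr(S)}L=\gamma\Big(D-\frac1L\Big)=\gamma D'.$$
The product of $\gamma^+/\gamma$ over the steps is therefore a martingale with mean $1$. It vanishes on failure, when $\sigma'=0$.

In a nonfinal step, Lemma 3 gives $\gamma'=\sigma'(r')/D'=\gamma^+e^{O(\epsilon/D)}$. Initially $\gamma=1/(kN+1)$, and in the final step $\gamma^+=O(1)$. By (9), the product is at most $n^{O(1)}$ on success. Hence success has probability at least $n^{-O(1)}$.

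If $G$ has $a_S$ vertices with parent $S$, the number of runs that build it is
$$\operatorname{runs}(G)=\prod_SL(L-1)\cdots(L-a_S+1)\in[L^N/2,\,L^N].$$
Summing over all successful runs gives the last assertion. □

*Proof of Theorem 1(a).* We first deal with precision. Program (4) has polynomial size, and we may restrict it to $0\le t\le O(1)$ and $|\xi_u|=O(\log n)$. The feasible set contains a ball of constant radius. So the ellipsoid method finds, in polynomial time, a feasible point $(\xi',t')$ within any prescribed $n^{-O(1)}$ of the optimal value (Grötschel, Lovász, and Schrijver 1988).

Put $g_u=\log(q'_u/q_u)$ for $u\in U$. Expanding the Lagrangian with (5) shows that the excess objective is at least
$$\sum_u\ell\big(q_u(e^{g_u}-1-g_u)\big).$$
At the current slot, $\ell(S)q_u(S)=\Omega(1/(LD))$. We can therefore compute rational approximations of all $q_u(S)$ with relative error $1/n$. Using them changes the probability of any run by a bounded factor, and the resulting probability $\widetilde P$ of the run is known exactly.

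Compute rationals $\Lambda_R=\Theta(n^Ke^{F_R})$ for a sufficiently large constant $K$. Choose $R$ with probability proportional to $\Lambda_R/w(R)$, and perform one run. If it builds $G$, accept with probability
$$\frac{w(R)W(G)}{\Lambda_R\,\operatorname{runs}(G)\,\widetilde P}.$$
By Lemma 4, this number lies in $[n^{-O(1)},1]$. Each $G$ is then accepted with probability exactly
$$\frac{(kN+1)W(G)}{\sum_R\Lambda_R/w(R)},$$
and the total acceptance probability is at least $n^{-O(1)}$. Repeating until acceptance samples $\pi$. Estimating the acceptance probability gives an FPRAS.

For the degree bound, fix a vertex $u$ and a constant $\kappa>1$ with $\kappa\lambda<\lambda_k$. Multiply the weight of every $(k+1)$-set containing $u$ by $\kappa$. For a root $R\ni u$, the optimal $x$ for the old weights has $x_u=0$. Thus $t_x$ is unchanged on $(\operatorname{supp}x)^k$. It remains finite everywhere because the new template does not condense, and it is $O(1)$ by Lemma 1.

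So $F_R$ grows by $O(1)$, and $Z_R$ grows by a factor at most $n^{O(1)}$. Every $k$-tree has a root containing $u$, so by (1) the same holds for $Z$. Since $u$ lies in $\deg(u)-k+1$ cliques of size $k+1$, we get $\mathbb E_\pi\kappa^{\deg u}\le n^{O(1)}$. Markov's inequality and a union bound finish the proof. □

### A critical hub

Now let $\lambda>\lambda_k$. From here on, constants may also depend on the fixed template of the next lemma. The *size* of a rooted $k$-tree is its number of non-root vertices. Its *core* consists of those whose parent slot is starred.

**Lemma 5.** *There are a template on $A\cup\{*\}$ of spread less than $\lambda$, rational activities with $x_a>0$ on $A$ and $x_*=0$, and constants $c,K>0$, such that $t_x$ is finite and the following hold.*

*(a) At every root slot, the $k$-trees with at least $j$ core vertices have mass $O(j^{-c})$.*

*(b) At every root slot, those of size at least $z$ with at most $cz$ core vertices have mass $O(e^{-cz})$.*

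*(c) For every large $T$, there are integers $(n_a)_{a\in A}$ with sum $z\in[T,T^K]$, a type $a_0$, and an integer $d\ge z/K$ with the following property. At the root $(*,\dots,*)$, the $k$-trees with $n_a$ vertices of each type $a$ and $d$ core vertices of type $a_0$ have mass at least $z^{-K}$.*

*The weights can be computed to accuracy $1/n$ in time polynomial in $n$.*

*Proof.* Take a condensing template with weights in $[1,\alpha]$ and $[1,\beta]$, where $\alpha,\beta$ are rational and $\alpha\beta<\lambda$. Let $A$ be the support of the corresponding $x$. Replace all other types by one type $*$, with score $\mu$ at every starred slot. By monotonicity, $t^\mu$ is infinite somewhere when $\mu=\alpha\beta$.

Fix $\mu_1\in(\alpha\beta,\lambda)$. Perturb $x$ and the weights on $A$ to rationals so that every product $x_vs(v,S)$ decreases strictly but only slightly. By dominated convergence, $t$ changes little on $A^k$. If we sum out the *side trees*, which are rooted at unstarred slots, each core vertex contributes $\mu x_v$ and at most $k$ factors $e^{t(S)}$ with $S\in A^k$. Hence $t^{\mu_1}$ is still infinite somewhere.

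After the perturbation, $t$ is finite on $A^k$ even at $(1+\epsilon_0)x$, for some $\epsilon_0>0$. Two things follow. Side trees have bounded mean size. Also $t^1$ is finite everywhere at $(1+\epsilon_0)x$, because all scores are at least $1$.

Let $\mu_*\in(1,\mu_1]$ be the supremum of the $\mu$ for which $t^\mu$ is finite. Give starred $k$-tuples weight $\beta_*=\min(\beta,\mu_*)$ and starred $(k+1)$-tuples weight $\mu_*/\beta_*$. The spread is at most $\mu_1$. By (F1), $\log\mu_*$ is the value of a fixed convex program, so it can be computed as claimed. At $\mu_*$, the masses multiplied by $(1+\epsilon_0)^{\text{size}}\mu_*^{-|\text{core}|}$ have a finite sum, which proves (b).

If $S_i\in A$, then $S^{i,S_i}=S$. For $1\le\mu<\mu_*$ this gives $t^\mu(S)\ge x_{S_i}e^{t^\mu(S)}$, so $t^\mu(S)$ is bounded. The value at $(*,\dots,*)$ is determined by the others. Thus $t^{\mu_*}$ is finite, and its mean matrix has $\rho(M)=1$ by (F2) and (F3).

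Next we bound the singularity at $\mu_*$. The dyadic exponent that appears is typical of positive systems (Banderier and Drmota 2015). Put $\mu=(1-\epsilon)\mu_*$ and $\Delta=t^{\mu_*}-t^\mu$, so that $\Delta=0$ on $A^k$. At a starred slot,
$$\Delta=\sum_vq_v\big(1-(1-\epsilon)e^{-B_v\Delta}\big)\le O(\epsilon)+M\Delta.$$
If some $S_i\in A$, the term $v=S_i$ has $B_v\Delta(S)\ge\Delta(S)$. We may then subtract $\Omega(\Delta(S)^2)$ from the right side.

The slots with a given proper set of star positions form an irreducible block of $M$, with spectral radius at most $1$. Pair the inequality with the positive left Perron vector of this block. On the block we get $\Delta^2=O(\epsilon+\Delta')$, where $\Delta'$ is the maximum of $\Delta$ on slots with fewer stars. Induction gives $\|\Delta\|=O(\epsilon^c)$ with $c=2^{-k}$. Taking $\epsilon=1/j$ proves (a), because passing from $\mu_*$ to $\mu$ removes a constant fraction of the mass of each $k$-tree with at least $j$ core vertices.

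The mean matrix at $\mu$ is at least $(1-O(\epsilon^c))M$ entrywise. Let $f\ge0$ be nonzero with $Mf=f$. Every slot can be reached from $(*,\dots,*)$, so $f$ is positive there. At this root, the expected number of slots under the Boltzmann law at $\mu$ is therefore $\Omega(\epsilon^{-c})$. Side trees have bounded mean size, so the same bound holds for the core. If $m_j$ is the mass at $\mu_*$ of the $k$-trees with $j$ core vertices, this gives
$$\sum_jj(1-\epsilon)^jm_j=\Omega(\epsilon^{-c}).$$

Take $\epsilon=T^{-2/c}$, so that the right side is $\Omega(T^2)$. The terms with $j<T$ contribute $O(T)$, and those with $j>\epsilon^{-2}$ contribute $O(1)$. Hence $m_j\ge\epsilon^4$ for some $j\in[T,\epsilon^{-2}]$. By Markov's inequality, half of this mass has size $O(j)$. Some type makes up at least $j/|A|$ of the core, and there are only polynomially many choices of $(n_a)$, $a_0$ and $d$. This proves (c). Finally, decrease $c$ if (b) requires it. □

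### The reduction

We use the gap version of set cover (Lund and Yannakakis 1994; Bellare et al. 1993). We recall the construction because we need its size bound.

**Lemma 6.** *For every fixed $g$, given $\tau$ and sets $E_1,\dots,E_J\subseteq[m]$ with $m,J=O_g(\tau)$, it is NP-hard to distinguish the following cases. YES: some $\tau$ of the sets partition $[m]$. NO: no $g\tau$ of the sets cover $[m]$.*

*Proof.* A Label Cover instance is a bipartite graph with a map $f_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e$ if $f_e$ sends the left label to the right label. For every $\epsilon>0$, it is NP-hard to distinguish satisfiable instances from those of value at most $\epsilon$, even for constant $|\Sigma|$ and biregular graphs of constant degree (Raz 1998; Feige 1998). Cloning vertices makes the graph regular. Let $\tau$ be its number of vertices.

The elements are the pairs $(e,y)$ with $y\in\{0,1\}^\Sigma$. For each vertex $u$ and label $a$, form the set of all $(e,y)$ with $e\ni u$ such that $y_{f_e(a)}=0$ if $u$ is on the left, or $y_a=1$ if $u$ is on the right. A satisfying labeling gives a partition into $\tau$ sets.

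A cover by $g\tau$ sets gives each vertex a list of labels, and the two lists of each edge contain a satisfying pair. For at least half of the edges, these lists have total length at most $4g$. Random labels from the lists then satisfy a fraction $1/(8g^2)$ of the edges in expectation. Take $\epsilon$ smaller than this. □

We also use two bounds for a $z\times z$ matrix $\Phi$ with entries in $[1/2,2]$ and column sums $c_u$. First,
$$\operatorname{per}\Phi\le z^{O(1)}\,z!\prod_u(c_u/z)\qquad(z\ge2).\tag{10}$$
This follows by normalizing the columns in a bound of Soules (2003), as stated by Barvinok and Samorodnitsky (2011, Section 1.4). Second, if all row and column sums equal $z$, then $\operatorname{per}\Phi\ge z!$ (Egorychev 1981; Falikman 1981).

*Proof of Theorem 1(b).* Take an instance from Lemma 6, with $g$ to be chosen and $\tau$ large in terms of $g$. Put $T=\tau^{10}$. Call $((n_a),a_0,d)$ *admissible* if $z=\sum n_a\in[T,T^K]$ and $z/K\le d\le n_{a_0}$. There are polynomially many admissible choices, and we build a weighting for each.

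**Construction.** Take $N_a=\tau n_a$ *ordinary* vertices of each type $a\in A$, for a total of $N=\tau z$. For each $j\in[J]$, add a group of $k$ *hubs* of type $*$ and index $j$. There are $h=kJ=O_g(\tau)$ hubs, and $n=N+h$. Write $N_0=N_{a_0}$ and $\theta=d/N_0$. Then $N_0\ge N/K$ and $1/(K\tau)\le\theta\le1$.

Among the vertices of type $a_0$, choose disjoint classes $C_y^+,C_y^-$ for $y\in[m]$, each of size $\lfloor N_0/(2m)\rfloor$. Let $E_0=\emptyset$, and let $\eta\le1/2$ be a small positive rational constant. For $0\le j\le J$, put
$$\varphi_j(u)=1\pm\eta\,(1_{y\in E_j}-\theta)\quad\text{for }u\in C_y^\pm,$$
and $\varphi_j(u)=1$ for all other $u$.

For a set $Q$, let $j(Q)$ be the least index of a hub in $Q$, or $0$ if there is none. Start from the template weight of $Q$. Multiply it by $\prod_{u\in Q}\varphi_{j(Q)}(u)$ if $|Q|=k+1$, and divide it by this product if $|Q|=k$. For small $\eta$, the spread is less than $\lambda$. Rounding the weights with relative error $1/n$ changes every $W(G)$ by a bounded factor, so we ignore it.

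An ordinary vertex $v$ now has its template score times $\varphi_{j(S_v)}(v)$. Each hub has score $\Theta(1)$. For a $k$-tree $G$ rooted at a clique of hubs, let $W_0(G)$ be the product of the template scores of its ordinary vertices.

Permuting the vertices of type $a_0$ preserves $W_0$. Averaged over these permutations, the product of the extra factors is $\operatorname{per}(\Phi_G)/N_0!$, where $\Phi_G=(\varphi_{j(S_v)}(u))_{v,u}$ is indexed by the vertices of type $a_0$. Every row of $\Phi_G$ sums to $N_0$. A column in $C_y^\pm$ sums to
$$N_0\pm\eta(d_y-d),\qquad d_y=\#\{v\text{ of type }a_0:\ y\in E_{j(S_v)}\},\tag{11}$$
and every other column sums to $N_0$. Put $\Lambda=\prod_aN_a!/x_a^{N_a}$.

**YES instances.** Use the admissible choice supplied by Lemma 5(c). Join the $\tau$ groups of the partition into one fixed $k$-tree in which each group is a clique, and root it at one of them. To each group, attach a $k$-tree of the kind described in Lemma 5(c). Over all ways to do this, $W_0$ sums to at least $\Lambda z^{-K\tau}$.

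Attach each remaining hub to any of the at least $N$ $k$-cliques of this graph. The resulting graphs are distinct, and their family is invariant under permutations of type $a_0$. Each has $d_y=d$ for all $y$, so $\operatorname{per}\Phi_G\ge N_0!$. Since $e^{O(h)}\le N^\tau$ for large $\tau$,
$$Z\ge e^{-O(h)}N^{h-k\tau}\Lambda z^{-K\tau}\ge\Lambda N^{h-K_1\tau},\tag{12}$$
where $K_1$ is an integer independent of $g$.

**NO instances.** Consider any admissible choice. Add $k$ new hubs of index $0$. Extend each $k$-tree by attaching them one after another so that they form a clique, and use this clique as the root. The extension is injective and changes weights by a bounded factor. So it suffices to bound the total weight of the $k$-trees with this root.

Such a $k$-tree splits into $kh+1$ *pieces*, one at the root slot and one at each slot created by a non-root hub. A piece consists of the ordinary vertices that descend from its slot through ordinary vertices only. The graph is determined by its pieces and the parent slots of the hubs. The latter can be chosen in at most $(kn+1)^h$ ways, and the types of the roots of the pieces in $e^{O(h)}$ ways.

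Given these choices and a restriction on each piece, the sum of $W_0$ is at most $\Lambda$ times the product of the permitted masses. This is the product rule for exponential generating functions.

Call a piece *large* if its core has at least $\sqrt N$ vertices. By Lemma 5(a), the graphs with at least $g\tau/k$ large pieces have total $W_0$ at most
$$e^{O(h)}N^h\Lambda\,N^{-cg\tau/(2k)}.$$
For these graphs, (10) and (11) give $\operatorname{per}(\Phi_G)/N_0!\le N^{O(1)}$.

The other graphs have total $W_0$ at most $e^{O(h)}N^h\Lambda$. In each of them, the roots of the large pieces contain hubs from fewer than $g\tau$ groups. Some $y$ lies in none of the corresponding sets, so $d_y\le(kh+1)\sqrt N\le d/2$. Pairing the columns of opposite classes in (10) gives
$$\frac{\operatorname{per}\Phi_G}{N_0!}\le N^{O(1)}\big(1-\eta^2\theta^2/4\big)^{\lfloor N_0/(2m)\rfloor}\le e^{-\sqrt N},$$
where we used $N\ge\tau^{11}$.

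Both families are invariant under the permutations. Together they give $Z\le\Lambda N^{h+2\tau-cg\tau/(2k)}$ for large $\tau$. Choose $g$ with $cg/(2k)\ge K_1+5$. Then
$$Z\le\Lambda N^{h-K_1\tau-3\tau}.\tag{13}$$

By (12) and (13), approximating $Z$ within a factor $N^\tau$ for every admissible choice decides the instance. Since $n=\tau^{O(1)}$, we have $N^\tau\ge\exp(n^\delta)$ for some constant $\delta>0$.

**Sampling.** A sampler would give an FPRAS by annealing through the weightings $1+(i/n)(w-1)$, for $0\le i\le n$. All have spread at most $\lambda$, and consecutive ones change each $W(G)$ by a bounded factor. At $i=0$ we have $Z=\binom nk(k(n-k)+1)^{n-k-2}$ (Beineke and Pippert 1969). An FPRAS would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{RP}=\mathrm{NP}$.

**Linear degree.** Take a single group of hubs, ordinary vertices as in Lemma 5(c), and the template weights alone. Then $Z=\Omega(\Lambda z^{-K})$. Suppose that all hubs have degree at most $\epsilon z$, and extend and split the graph as above. The added hubs have bounded degree, so the cores have at most $k\epsilon z+O(1)$ vertices in total. One of the $k^2+1$ pieces has size at least $z/(k^2+1)$. For small $\epsilon$, Lemma 5(b) bounds the total weight of these graphs by $n^{O(1)}\Lambda e^{-\Omega(z)}$. □

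### Bounds on the threshold

*Proof of Theorem 1(c).* Put $\epsilon=1/(4kH_k)$, and take a template of spread $\lambda\le e^{\epsilon^2}$ with $t_x$ finite on $(\operatorname{supp}x)^k$. We first work on these slots only.

Suppose that $\max t\le(1+\epsilon)/k$. Let $\omega_j$ be the largest difference of $t$ between slots that differ in at most $j$ positions. Comparing (2) term by term, and using $a-b\le a\log(a/b)$, gives
$$\omega_j\le\frac{1+\epsilon}k\big(\epsilon^2+j\omega_{j-1}+(k-j)\omega_j\big).$$
Hence $j(\omega_j-\omega_{j-1})\le\epsilon^2+\epsilon k\omega_k$. Dividing by $j$ and summing gives $k\omega_k\le\epsilon/3$. The row sums of $M$ are $kt$, so $\min t\le1/k$ by (F2). Thus in fact $\max t\le(1+\epsilon/3)/k$. Since $t_{\theta x}$ is continuous for $\theta\in[0,1]$ and vanishes at $\theta=0$, the supposed bound always holds.

To a slot with $j\ge1$ entries outside $\operatorname{supp}x$, assign the value $(1+u_j)/k$, where $u_j=\epsilon+4k\epsilon^2H_j\le2\epsilon$. By (F1), the right side of (2) at such a slot is at most
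$$\frac\lambda ke^{u_j-4\epsilon^2}\le\frac1ke^{u_j-u_j^2/2}\le\frac{1+u_j}k.$$
We have a finite supersolution, so the template does not condense. This proves the lower bound.

For the upper bounds, take two types $0$ and $*$, with $x_0=1/(ek)$ and $x_*=0$. Give starred $(k+1)$-tuples weight $\lambda>1$ and all other tuples weight $1$. If $t_j$ is the value at a slot with $j$ stars, then $t_0=1/k$ and
$$t_j=\frac\lambda{ek}\exp\big(jt_{j-1}+(k-j)t_j\big).$$
For $j=1$ there is no finite solution when $\lambda>\frac k{k-1}e^{-1/k}$.

Suppose that all $t_j$ are finite, and now put $u_j=kt_j-1\ge0$. By (F2), $(k-j)t_j\le1$, so $u_j\le1$ for $j\le k/2$. In this range,
$$\frac jk(u_j-u_{j-1})=\log\lambda+u_j-\log(1+u_j)\ge\log\lambda+u_j^2/4.$$
Therefore $u_j\ge kH_j\log\lambda$, and $1/u_{j-1}-1/u_j\ge k/(4j)$ for $j\ge2$. For large $k$ and $p=\lfloor\sqrt k\rfloor$, these bounds give
$$\frac1{kH_p\log\lambda}\ge\frac1{u_p}\ge\frac k4\big(H_{\lfloor k/2\rfloor}-H_p\big).$$
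So the template condenses unless $\log\lambda=O((k\log k)^{-2})$. □
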